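\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}

\title{Limit laws for the maximal error of recursive kernel density estimators at the critical stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recursive kernel density estimator of Mokkadem et al.\ (2009) with a bandwidth of order $n^{-a}$, $1/(d+4)<a<1/d$, and a stepsize $\gamma_0/n$. The moderate deviations rate function of Slaoui (2013) vanishes at $\gamma_0=(1-ad)/2$. We show that the error is then a logarithmically correlated field, and that its maximum does not obey a Gumbel law. For a density with one nondegenerate mode, the maximal error on $\R^d$ is asymptotically half-normal, and its leading fluctuation is determined by the first $O((\log n)^{1/(2a)})$ observations. We also find the limit law of the next term. For the studentized error on a cube, the limit is a Gumbel law with a random shift, which we express in terms of the observations. The limit laws for all other values of $\gamma_0$ are given as well.
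\end{abstract}

\noindent 2020 \textit{Mathematics Subject Classification}: 62G07, 62L20, 60G70, 60G57.\\
\textbf{Key Words:} Density estimation; Stochastic approximation; Maximal deviation; Log-correlated field.

\section{Introduction}

Consider independent observations $X_1,X_2,\ldots$ in $\R^d$ with a common density $f$. Given a kernel $K$, a bandwidth $(h_n)$, a stepsize $(\gamma_n)$ and an initial function $f_0$, the stochastic approximation algorithm of Mokkadem et al.\ (2009) estimates $f$ by
\begin{equation}\label{algo}
f_n(x)=(1-\gamma_n)f_{n-1}(x)+\gamma_nh_n^{-d}K\Big(\frac{x-X_n}{h_n}\Big).
\end{equation}
We take $\gamma_n\sim\gamma_0/n$ and $h_n=h_1n^{-a}$. As is usual for confidence bands, we undersmooth: $a>1/(d+4)$.

The maximal error of the nonrecursive kernel estimator has a Gumbel limit law. This goes back to Bickel and Rosenblatt (1973) and Rosenblatt (1976); Gin\'e et al.\ (2004) treat weighted norms on the whole line. For recursive estimators, uniform large and moderate deviations were studied by Mokkadem et al.\ (2006) and Slaoui (2013), and tail bounds by Formica et al.\ (2024). The results of Mokkadem et al.\ (2009) and Slaoui (2013) on \eqref{algo} assume that
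\[
\gamma_0>\gamma_*:=\frac{1-ad}{2},
\]
and the moderate deviations rate function of the latter paper is proportional to $1-\gamma_*/\gamma_0$. We ask what becomes of the maximal error when this rate function vanishes. We have found no published work on this question.

At a fixed point, a critical stepsize only multiplies the variance by a logarithm, as in the Robbins--Monro algorithm (Major and R\'ev\'esz, 1973). Its effect on the maximum is much greater. The observations with index in $]L,2L]$ contribute to the error a field with correlation length $h_L$, whose share of the variance is proportional to $L^{2(\gamma_0-\gamma_*)}$. When $\gamma_0=\gamma_*$, all the scales between $h_n$ and $1$ have the same weight, so the correlations are logarithmic.

We shall need the following notion. Let $(\xi_n)$ be defined on $(\Omega,\mathcal A,\PP)$, and $\xi$ on an extension of this space. The sequence $(\xi_n)$ converges \emph{stably} to $\xi$ if $(\xi_n,Y)\Rightarrow(\xi,Y)$ for every $\mathcal A$-measurable random vector $Y$, where $\Rightarrow$ denotes convergence in law.

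Our first result concerns the uniform norm on $\R^d$. Set
\[
\lambda=\sqrt{2d},\qquad t_n=\log\frac1{h_n},\qquad \kappa_n=\frac{\sqrt{a\,nh_n^d}}{\gamma_0\|K\|_2}.
\]
If $\gamma_0=\gamma_*$ and $f$ has a unique, nondegenerate, global maximum, we prove that
\[
\frac{1}{\sqrt{\frac12\log\log n}}\Big(\kappa_n\frac{\|f_n-f\|_\infty}{\sqrt{\|f\|_\infty}}-\lambda t_n+\frac{2d+3}{2\lambda}\log t_n\Big)\Rightarrow|N|,
\]
where $N$ is standard normal. No moment of $f$ is required. We identify $N$ with the normalized error at the mode after about $(\log n)^{1/(2a)}$ steps, and we obtain the limit law of the remainder. Normal limits for maxima are known for strongly correlated Gaussian processes (Mittal and Ylvisaker, 1975; Li and Muirhead, 2026). Here the cause is the curvature of $f$, which confines the maximum to a window of width $(\log n)^{-1/2}$.

Our second result concerns the Bickel--Rosenblatt statistic $\sup_U|f_n-f|/\sqrt f$ on a cube $U$. At the critical stepsize it converges stably, after normalization, to a randomly shifted Gumbel variable. The shift and the location of the maximum are governed by one random measure, which is an almost sure limit of explicit functionals of $f_n-f$. Lastly, we show that the critical value is exceptional. A Gumbel law holds for all $\gamma_0>\gamma_*$, and $n^{\gamma_0}(f_n-f)$ converges almost surely for $\gamma_0<\gamma_*$.

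The proofs rest on the work of Duplantier et al.\ (2014), Acosta (2014) and Madaule (2015) on Gaussian log-correlated fields. We couple the whole trajectory of \eqref{algo} with such a field, up to a continuous function. This strategy was used for the sine-Gordon field by Bauerschmidt and Hofstetter (2022), with a different coupling. We then extend Madaule's theorem to a stable limit theorem for the maximum and the minimum together. The passage from a tail estimate to a limit law follows the scheme of A\"\i d\'ekon (2013) and Madaule (2015). Related statements are due to Biskup and Louidor (2016), for the location of the extremes of the discrete free field, and to Stasi\'nski et al.\ (2021), for the two extremes of branching Brownian motion.

\section{Assumptions and main results}

The following assumptions are in force in the whole paper.
\begin{description}
\item[(A1)] $K$ is Lipschitz, vanishes outside $[-1/2,1/2]^d$, and satisfies $\int K(z)dz=1$ and $\int z_jK(z)dz=0$ for $1\le j\le d$.
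\item[(A2)] $i)$ $h_n=h_1n^{-a}$ with $h_1>0$ and $a\in\,]1/(d+4),1/d[$.\\
$ii)$ $\gamma_1\in\,]0,1]$, $\gamma_n\in\,]0,1[$ for $n\ge2$, and $n\gamma_n=\gamma_0+O(n^{-\eta})$ with $\gamma_0>0$ and $\eta\in\,]0,1]$.
\item[(A3)] $f$ is bounded and of class $C^2$, with bounded second derivatives. The function $f_0$ is nonrandom, bounded and continuous.
\end{description}
We write $\|g\|_{U,\infty}=\sup_U|g|$ and
\[
H=\frac{\gamma_0-\gamma_*}{a},\qquad Z_n=\kappa_n\frac{f_n-f}{\sqrt f},\qquad m_t=\lambda t-\frac{3}{2\lambda}\log t,\qquad q(z)=z^+e^{-\lambda z}.
\]
The letter $\mathcal G$ denotes a standard Gumbel variable: $\PP[\mathcal G\le z]=\exp(-e^{-z})$.

Let $W$ be a Gaussian white noise on $\R\times\R^d$. We work with continuous versions of the fields
\begin{equation}\label{defG}
G_{u,t}(x)=\int_{]u,t]\times\R^d}\varphi_s(x,y)\,W(ds,dy),\qquad
\varphi_s(x,y)=e^{(H+d/2)s}\,\frac{K(e^s(x-y))}{\|K\|_2},
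\end{equation}
and we set $G_t=G_{0,t}$ (with $G_t=0$ for $t\le0$). When $H=0$, we define
\begin{gather*}
M_t^\pm(dx)=e^{dt}q(\lambda t\mp G_t(x))\,dx,\qquad M^\pm=\lim_{t\to\infty}M^\pm_t,\qquad
\Gamma(y)=\lim_{u\to\infty}\{G_{-u,0}(y)-G_{-u,0}(0)\},\\
C_*=\lim_{z\to\infty}\lim_{t\to\infty}\frac1{q(z)}\,\PP\Big[\max_{[0,1]^d}G_t\ge m_t+z\Big].
\end{gather*}
The existence of these limits is recalled in Section~3. The measures $M^\pm$ are the critical multiplicative chaos measures of $\pm G$. The constant $C_*\in\,]0,\infty[$ depends only on $K$.

\subsection{Maximal error on $\R^d$ at the critical stepsize}

For this subsection we add an assumption on the modes.
\begin{description}
\item[(A4)] $f$ attains its maximum at exactly $r$ points $x_1,\ldots,x_r$, and the matrices $\Sigma_i=-D^2f(x_i)/\|f\|_\infty$ are positive definite.
\end{description}
Set
\[
V_n=\kappa_n\frac{\|f_n-f\|_\infty}{\sqrt{\|f\|_\infty}},\qquad b_n=\lambda t_n-\frac{2d+3}{2\lambda}\log t_n,\qquad
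n_*=\big\lceil(h_1^2t_n)^{1/(2a)}\big\rceil,\qquad Z_n^*=\max_{i\le r}|Z_{n_*}(x_i)|.
\]

\begin{theor}[Half-normal limit law and second order term]\label{th1}
Let (A1)--(A4) hold with $\gamma_0=\gamma_*$, and let $N_1,\ldots,N_r$ be independent standard normal variables.
\begin{enumerate}
\item We have
\[
\frac{V_n-b_n}{\sqrt{\frac12\log\log n}}\Rightarrow\max_{i\le r}|N_i|.
\]
\item The variables $D_i=\int_{\R^d}\exp\big(\lambda\Gamma(y)-\frac d2\,y^T\Sigma_iy\big)M^+(dy)$ are a.s.\ positive and finite, and
\[
\Big(\frac{Z_n^*}{\sqrt{\frac12\log\log n}},\ \lambda\,(V_n-b_n-Z_n^*)\Big)\Rightarrow\Big(\max_{i\le r}|N_i|,\ \mathcal G+\log(C_*D_I)\Big),
\]
where $I$ is uniform on $\{1,\ldots,r\}$ and $(N_i)$, $\mathcal G$, $I$, $W$ are independent.
\end{enumerate}
\end{theor}

\begin{rem}
In particular $V_n=b_n+Z_n^*+O_\PP(1)$, and $Z^*_n$ depends only on the first $O((\log n)^{1/(2a)})$ observations. The limit in Part 2 depends on $f$ only through the matrices $\Sigma_i$.
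\end{rem}

\subsection{Studentized maximal error at the critical stepsize}

\begin{theor}[Randomly shifted Gumbel limit law]\label{th2}
Let (A1)--(A3) hold with $\gamma_0=\gamma_*$, and assume that $f>0$ on $U=[0,1]^d$.
\begin{enumerate}
\item Almost surely, the measures $\mu_n(dx)=h_n^{-d}\,q(\lambda t_n-|Z_n(x)|)\,dx$ on $U$ converge weakly to a finite measure $\mu$, which has full support and no atom.
\item Let $\hat x_n$ be a measurable maximizer of $|Z_n|$ on $U$. Then
\[
\Big(\lambda\big(\|Z_n\|_{U,\infty}-m_{t_n}\big),\ \hat x_n\Big)\longrightarrow\big(\mathcal G+\log(C_*\mu(U)),\ \hat x\big)\quad\text{stably}.
\]
Given the observations, $\mathcal G$ and $\hat x$ are independent, $\mathcal G$ is standard Gumbel, and $\hat x$ has law $\mu/\mu(U)$.
\item $\E[\mu(U)^p]$ is finite for $0<p<1$ and infinite for $p>1$. The law of $\mathcal G+\log(C_*\mu(U))$ is not a Gumbel law, for any location and scale.
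\end{enumerate}
\end{theor}

Parts 1 and 2 give at once a statistic whose limit law is free of $f$.

\begin{coro}
Under the assumptions of Theorem~\ref{th2}, $\lambda(\|Z_n\|_{U,\infty}-m_{t_n})-\log(C_*\mu_n(U))\Rightarrow\mathcal G$.
\end{coro}

\subsection{Noncritical stepsizes}

Set $\Lambda=\|K\|_2^{-2}\int\nabla K(z)\nabla K(z)^Tdz$.

\begin{theor}[Limit laws on both sides of the critical stepsize]\label{th3}
Let (A1)--(A3) hold, and assume that $f>0$ on $U=[0,1]^d$.
\begin{enumerate}
\item If $\gamma_0>\gamma_*$, then
\[
H\|Z_n\|_{U,\infty}^2-dt_n-\frac{d-1}2\log t_n\Rightarrow\mathcal G+\log\Big[\frac{d^{(d-1)/2}}{\pi^{(d+1)/2}}\Big(\frac H{H+1}\Big)^{d/2}\sqrt{\det\Lambda}\Big].
\]
\item If $\gamma_0<\gamma_*$, then $n^{\gamma_0}(f_n-f)$ converges a.s., uniformly on $U$, to a continuous function which is not deterministic.
\end{enumerate}
\end{theor}

\paragraph{Comment.} The maximal error on $U$ is thus of order $\sqrt{\log n/(nh_n^d)}$ above $\gamma_*$, of order $\log n/\sqrt{nh_n^d}$ at $\gamma_*$, and of order $n^{-\gamma_0}$ below $\gamma_*$. Part 1 of Theorem~\ref{th3} covers the Wolverton--Wagner stepsize $\gamma_n=1/n$ and the Deheuvels stepsize $\gamma_n=h_n^d/\sum_{k\le n}h_k^d$. An affine change of variables reduces any cube to $[0,1]^d$.

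\section{Proofs}

In this section $c$ and $C$ are positive constants that may change from line to line, and $|x|$ is the maximum norm on $\R^d$. A \emph{lattice cube} is a translate of $[0,1]^d$ by a point of $\mathbb Z^d$. The letter $\varsigma$ denotes a sign, and $\F_s$ is the $\sigma$-field generated by $W$ on $]-\infty,s]\times\R^d$. We set
\[
\Pi_n=\prod_{j=2}^n(1-\gamma_j),\qquad \bar q(z)=(1+z^+)e^{-\lambda z},\qquad \|\xi\|_\psi=\inf\{b>0:\E e^{|\xi|/b}\le2\}.
\]
The function $\bar q$ is decreasing, and $\bar q(z-u)\le\bar q(z)e^{(\lambda+1)|u|}$.

By (A1), the function $\mathsf k(z)=\|K\|_2^{-2}\int K(y)K(y+z)dy$ is of class $C^2$, vanishes outside $[-1,1]^d$, and satisfies $\mathsf k(z)=1-\frac12z^T\Lambda z+o(|z|^2)$. For $H=0$ we have $\E[G_t(x)G_t(0)]=\int_0^t\mathsf k(e^sx)ds$, so the following known results apply.

\begin{lemma}\label{known}
Let $H=0$.
\begin{enumerate}
\item (Duplantier et al., 2014, Theorem 4 and Proposition 19.) Almost surely, $\|G_t\|_{U,\infty}-\lambda t\to-\infty$ for every compact $U$, and $M_t^\pm$ converges vaguely to an atomless Radon measure $M^\pm$ with full support.
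\item (Madaule, 2015, Theorem 1.1 and (1.14).) The limit $C_*\in\,]0,\infty[$ exists, and for all $z\in\R$,
\[
\lim_{t\to\infty}\PP\Big[\max_{[0,1]^d}G_t\le m_t+z\Big]=\E\exp\big(-C_*e^{-\lambda z}M^+([0,1]^d)\big).
\]
\item (Acosta, 2014, Theorem 1.1.) $\PP[\,|\max_{[0,1]^d}G_t-m_t|\ge z]\le Ce^{-cz}$ for all large $t$ and all $z\ge0$.
\end{enumerate}
\end{lemma}

By stationarity, $M^\pm$ a.s.\ gives no mass to the boundary of a given cube. We shall also use two elementary properties of the case $H=0$.
\begin{description}
\item[(P1)] For all $s$ and $x$, the family $(\pm G_{s+u,s+t}(x+e^{-s}y))_{u,t,y}$ has the law of $(G_{u,t}(y))_{u,t,y}$. The field $G_{s,t}$ is independent of $\F_s$, and its restrictions to two sets at distance at least $e^{-s}$ are independent.
\item[(P2)] Let $[g]$ be the $\frac12$-H\"older seminorm of $g$ on $[-2,2]^d$. For $A>0$ and $u\le u'\le s$,
\[
\E\exp\big(Ae^{s-u'}\,[G_{u,u'}(x+e^{-s}\,\cdot)]\big)\le C_A .
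\]
\end{description}
Property (P1) follows from \eqref{defG}. In (P2), the increments of $y\mapsto e^{s-u'}G_{u,u'}(x+e^{-s}y)$ have variance at most $C|y-y'|^2$, so Kolmogorov's criterion and Borell's inequality apply. Summing (P2) over unit intervals shows that the limit defining $\Gamma$ exists in probability, uniformly on compact sets.

We now return to a general $H$. By (A2), there is a constant $\kappa>0$ such that
\[
\kappa_ne^{Ht_n}\Pi_n=\kappa\rho_n,\qquad\rho_n=1+O(n^{-\eta}).
\]
Iterating \eqref{algo} gives $\kappa\Pi_n^{-1}(f_n-f)=S_n+B_n$, where
\begin{align*}
S_n(x)&=\sum_{k=1}^n\theta_k\big(\varphi_{t_k}(x,X_k)-\E\varphi_{t_k}(x,X_k)\big),\qquad
\theta_k=\frac{\sqrt{ak}\,\gamma_k}{\gamma_0\rho_k}=\sqrt{\frac ak}\,\big(1+O(k^{-\eta})\big),\\
B_n(x)&=\kappa(1-\gamma_1)(f_0-f)(x)+\kappa\sum_{k=1}^n\Pi_k^{-1}\gamma_k\int K(z)\big(f(x-h_kz)-f(x)\big)dz .
\end{align*}
Taylor's formula yields
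\begin{equation}\label{bias}
\|B_k-B_{k-1}\|_\infty\le Ck^{aH-1-(2a-\gamma_*)},\qquad\text{and } 2a-\gamma_*>0\text{ by (A2)}.
\end{equation}
On $\{f>0\}$ we set $\Delta_n=(S_n+B_n)/\sqrt f-G_{t_n}$, so that
\begin{equation}\label{dec}
Z_n=\rho_ne^{-Ht_n}(G_{t_n}+\Delta_n).
\end{equation}
The theorems will be deduced from \eqref{dec} and three propositions.

\begin{prop}[Coupling]\label{p1}
Let $U$ be a compact set on which $f>0$. There exist $\varepsilon>0$ and a probability space carrying $(X_k)$ and $W$ such that, for $L=2^j$ large enough,
\begin{equation}\label{coup}
\Big\|\max_{L\le n\le2L}\|\Delta_n-\Delta_L\|_{U,\infty}\Big\|_\psi\le CL^{aH-\varepsilon}.
\end{equation}
If $H=0$, then $R_n:=Z_n-G_{t_n}$ converges a.s., uniformly on $U$, to a continuous function $R$, and $\E\exp(A\|R\|_{U,\infty})<\infty$ for all $A$.
\end{prop}

\begin{prop}[Two-sided stable convergence]\label{p2}
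Let $H=0$, let $U$ be a finite union of lattice cubes, let $\mathcal S$ be a nonempty set of signs, and let $\tau_n\to\infty$. For $\varsigma\in\mathcal S$, let $R_n^\varsigma$ and $R^\varsigma$ be random continuous functions, which may depend on $W$, with $\|R_n^\varsigma-R^\varsigma\|_{U,\infty}\to0$ in probability. Set
\[
F_n=\max_{\varsigma\in\mathcal S}(\varsigma G_{\tau_n}+R_n^\varsigma),\qquad \mu=\sum_{\varsigma\in\mathcal S}e^{\lambda R^\varsigma}M^\varsigma\quad\text{on }U,
\]
and let $\hat x_n$ be a measurable maximizer of $F_n$ on $U$. Then $(\lambda(\max_UF_n-m_{\tau_n}),\hat x_n)$ converges stably to $(\mathcal G+\log(C_*\mu(U)),\hat x)$. Given the underlying $\sigma$-field, $\mathcal G$ and $\hat x$ are independent, $\mathcal G$ is standard Gumbel, and $\hat x$ has law $\mu/\mu(U)$.
\end{prop}

\begin{prop}[Region of small density]\label{p3}
Let $H=0$. For each $\varepsilon>0$ there is $\delta>0$ such that
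\[
\PP\Big[\sup_{\{f\le\delta\}}\kappa_n|f_n-f|>\varepsilon t_n\Big]\to0 .
\]
\end{prop}

The theorems depend only on the law of $(X_k)$, so we may prove them on the space of Proposition~\ref{p1}. This is done in Sections~\ref{s1} and~\ref{s2}. The propositions are proved in Sections~\ref{s3}, \ref{s4} and~\ref{s5}.

\subsection{Proof of Theorem~\ref{th1}}\label{s1}

It suffices to prove Part 2. Write $t=t_n$ and $s=t_{n_*}=\frac12\log t+o(1)$. Then $te^{-2s}\to1$ and $m_{t-s}=b_n+o(1)$. Set $v=\sqrt{f/\|f\|_\infty}$ and $\Phi_n=\kappa_n|f_n-f|/\sqrt{\|f\|_\infty}$, so that $V_n=\sup\Phi_n$.

By Proposition~\ref{p3}, there is $\delta\in\,]0,\|f\|_\infty[$ such that $\Phi_n\le t$ on $\{f\le\delta\}$ with probability tending to one. We apply Proposition~\ref{p1} to $U=\{f\ge\delta\}$, which is compact because $f$ is Lipschitz and integrable. On $U$ we have $\Phi_n=v\,|G_t+R_n|$, and (A4) gives
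\begin{equation}\label{quad}
v(x)\le1-c\min_i|x-x_i|^2 .
\end{equation}

\paragraph{First step: localization.} For an integer $j\in[0,s]$, set $Q_{i,j}=x_i+e^{j-s}[-1,1]^d$. On this cube,
\[
|G_t(x)|\le|G_s(x_i)|+|G_{s-j,s}(x_i)|+|G_{s-j}(x)-G_{s-j}(x_i)|+|G_{s-j,t}(x)|.
\]
The variable $G_{s-j,s}(x_i)$ is Gaussian with variance $j$. The third term is controlled by (P2). The fourth is controlled by (P1) and Lemma~\ref{known}(3), where $m_{t-s+j}\le m_{t-s}+\lambda j$. Hence, for $z\ge0$,
\[
\PP\Big[\max_{Q_{i,j}}|G_t|>|G_s(x_i)|+m_{t-s}+(\lambda+1)j+z\Big]\le Ce^{-c(j+z)}.
\]
We sum over $i$ and $j$, and use $\max_i|G_s(x_i)|=Z_n^*+O_\PP(1)$. This gives a tight sequence $\zeta_n\ge0$ such that
\[
|Z_n|\le b_n+Z_n^*+(\lambda+1)j+\zeta_n\quad\text{on }U\cap Q_{i,j},\text{ for all }i\text{ and }j .
\]
Since $\lambda>1$, we have $b_n\ge t$ for large $n$. Thus \eqref{quad} implies, for $1\le j\le s$,
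\[
\Phi_n\le b_n+Z_n^*+(\lambda+1)j-ce^{2j}+\zeta_n\quad\text{on }U\cap\Big(\bigcup_iQ_{i,j}\setminus\bigcup_iQ_{i,j-1}\Big).
\]
On $U\setminus\bigcup_iQ_{i,\lfloor s\rfloor}$, \eqref{quad} and Lemma~\ref{known}(1) give $\Phi_n\le(1-c)\lambda t+O_\PP(1)$.

For an integer $l\ge1$, let $U_l=[-l,l]^d$ and $\mathcal W_{n,l}=\bigcup_i(x_i+e^{-s}U_l)$. The above bounds show that $V_n\le b_n+Z_n^*+O_\PP(1)$ and that, for every $z$,
\begin{equation}\label{loc}
\lim_{l\to\infty}\limsup_{n\to\infty}\PP\Big[\sup_{\R^d\setminus\mathcal W_{n,l}}\Phi_n\ge b_n+Z_n^*-z\Big]=0 .
\end{equation}

\paragraph{Second step: the maximum on $\mathcal W_{n,l}$.} Fix $l$, and set $V_n^{(l)}=\max_{\mathcal W_{n,l}}\Phi_n$ and $s'=s-\sqrt s$. Define
\[
\xi_{n,i}(y)=G_{s',t}(x_i+e^{-s}y)-G_{s',s}(x_i).
\]
By (P1), $\pm\xi_{n,i}$ is independent of $\F_{s'}$ and has the law of
\begin{equation}\label{lawxi}
y\mapsto G_{t-s}(y)+\big\{G_{-\sqrt s,0}(y)-G_{-\sqrt s,0}(0)\big\}.
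\end{equation}
The term in braces converges to $\Gamma$. In particular $\max_{U_l}(\pm\xi_{n,i})=b_n+O_\PP(1)$.

By (P2), the oscillation of $G_{s'}$ on $x_i+e^{-s}U_l$ is $o_\PP(1)$. Moreover $R_n$ and $R_{n_*}$ converge uniformly to the same continuous function. Hence, uniformly in $y\in U_l$,
\[
Z_n(x_i+e^{-s}y)=Z_{n_*}(x_i)+\xi_{n,i}(y)+o_\PP(1),\qquad
v(x_i+e^{-s}y)=1-\frac{y^T\Sigma_iy+o(1)}{4t}.
\]
The maximum of $|Z_n|$ on $\mathcal W_{n,l}$ is $\lambda t+O_\PP(\log t)$. On this set, both $v|Z_n|$ and $|Z_n|-\frac\lambda4y^T\Sigma_iy$ are within $O_\PP(1)$ of $|Z_n|$. They therefore attain their maxima at points where $|Z_n|/t=\lambda+o_\PP(1)$, and at such points they differ by $o_\PP(1)$. It follows that
\begin{equation}\label{win}
V_n^{(l)}=\max_{i,\varsigma}\Big\{\varsigma Z_{n_*}(x_i)+\max_{y\in U_l}\Big(\varsigma\xi_{n,i}(y)-\frac\lambda4\,y^T\Sigma_iy\Big)\Big\}+o_\PP(1).
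\end{equation}

The covariance of $G_{s'}(x_i)$ and $G_{s'}(x_{i'})$ is bounded for $i\ne i'$. Thus $(G_{s'}(x_i)/\sqrt s)_i\Rightarrow(N_i)_i$. Also, $Z_{n_*}(x_i)=G_{s'}(x_i)+O_\PP(s^{1/4})$. So the gap between the two largest of the $2r$ numbers $\varsigma Z_{n_*}(x_i)$ tends to infinity in probability. With probability tending to one, both their maximum $Z_n^*$ and the outer maximum in \eqref{win} are then attained at the pair $(I_n,\varsigma_n)$ which maximizes $\varsigma G_{s'}(x_i)$.

This pair is $\F_{s'}$-measurable. We condition on $\F_{s'}$ and apply Proposition~\ref{p2} to \eqref{lawxi}, with $\mathcal S=\{+\}$ and $R^+(y)=\Gamma(y)-\frac\lambda4y^T\Sigma_iy$. Since $\lambda^2/4=d/2$, we obtain
\begin{equation}\label{liml}
\big(Z_n^*/\sqrt s,\ \lambda(V_n^{(l)}-b_n-Z_n^*)\big)\Rightarrow\big(\max_i|N_i|,\ \mathcal G+\log(C_*D_I^{(l)})\big).
\end{equation}
Here $D_i^{(l)}>0$ is the integral defining $D_i$ restricted to $U_l$, and $I$ is the index of the largest $|N_i|$. By exchangeability, $I$ is uniform and independent of $\max_i|N_i|$.

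\paragraph{Third step: $l\to\infty$.} We have $V_n^{(l)}\le V_n\le b_n+Z_n^*+O_\PP(1)$. Thus the variables $D_I^{(l)}$ form a tight family, and their increasing limit $D_I$ is a.s.\ finite. Next, $V_n^{(l)}\ge V_n^{(1)}=b_n+Z_n^*+O_\PP(1)$, so \eqref{loc} gives $\lim_l\limsup_n\PP[V_n\ne V_n^{(l)}]=0$. Part 2 now follows from \eqref{liml} and $s\sim\frac12\log\log n$.\qed

\subsection{Proofs of Theorems~\ref{th2} and~\ref{th3}}\label{s2}

\paragraph{Proof of Theorem~\ref{th2}.} Set $\mu=e^{\lambda R}M^++e^{-\lambda R}M^-$ on $U$. By Proposition~\ref{p1} and Lemma~\ref{known}(1), a.s.\ and uniformly on $U$,
\[
q(\lambda t_n-\varsigma Z_n)=(1+o(1))\,e^{\lambda\varsigma R}\,q(\lambda t_n-\varsigma G_{t_n}).
\]
The sum of the left-hand sides over both signs is $q(\lambda t_n-|Z_n|)+q(\lambda t_n+|Z_n|)$. The last term is at most $\bar q(\lambda t_n)=o(h_n^d)$. This proves Part 1, and shows that $\mu$ is a function of the observations. Part 2 is Proposition~\ref{p2} with both signs and $R_n^\varsigma=\varsigma R_n$.

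Lemma~\ref{known}(2) shows that $1-\E e^{-uM^\pm(U)}$ is of exact order $u\log(1/u)$ as $u\to0$. Hence $M^\pm(U)$ has infinite mean, and finite moments of every order $p\in\,]0,1[$. Now
\[
e^{-\lambda\|R\|_{U,\infty}}M^+(U)\le\mu(U)\le e^{\lambda\|R\|_{U,\infty}}\big(M^+(U)+M^-(U)\big),
\]
so the claim on the moments of $\mu(U)$ follows from H\"older's inequality and Proposition~\ref{p1}. If the limit law were a Gumbel law, we would have $\E e^{-u\mu(U)}=\exp(-cu^\alpha)$ for all $u>0$, necessarily with $0<\alpha\le1$. For $\alpha=1$, $\mu(U)$ would be constant. For $\alpha<1$, it would be stable, with $\E[\mu(U)^\alpha]=\infty$. Both cases are excluded.\qed

\paragraph{Proof of Theorem~\ref{th3}.} Let $H>0$. The field $G_{-\infty,0}$ is then well defined and continuous. By \eqref{dec} and \eqref{coup}, uniformly on $U$,
\[
\sqrt{2H}\,Z_n=\rho_n\big(\sqrt{2H}\,e^{-Ht_n}G_{-\infty,t_n}+O_\PP(n^{-c})\big).
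\]
For each $t$, $\xi(y)=\sqrt{2H}e^{-Ht}G_{-\infty,t}(e^{-t}y)$ is a centered stationary Gaussian field with covariance $\varrho(y)=2H\int_0^1u^{2H-1}\mathsf k(uy)du$. We have $|\varrho(y)|<1$ for $y\neq0$ and $|\varrho(y)|\le|y|^{-2H}$. Near the origin, $\varrho(y)=1-\frac12y^T\Lambda_Hy+o(|y|^2)$, where $\Lambda_H=\frac H{H+1}\Lambda$ is positive definite. For such a field, the classical limit theorem (Piterbarg, 1996, Section 14) states that $\PP[\max_{[0,T]^d}|\xi|\le u_T]\to e^{-\tau}$ as $T\to\infty$ whenever $u_T\to\infty$ and
\[
2T^d(2\pi)^{-(d+1)/2}\sqrt{\det\Lambda_H}\;u_T^{d-1}e^{-u_T^2/2}\to\tau\in\,]0,\infty[ .
\]
Part 1 follows with $T=e^{t_n}$ and $u_T^2/2=dt_n+\frac{d-1}2\log t_n+z$.

Let $H<0$. Lemma~\ref{chain} below gives $\big\|\max_{L\le n\le2L}\|G_{t_L,t_n}\|_{U,\infty}\big\|_\psi\le CL^{aH}\log L$. This bound and \eqref{coup} are summable over $L=2^j$. Hence $S_n+B_n=\kappa\Pi_n^{-1}(f_n-f)$ converges a.s., uniformly on $U$. The limit is a sum of independent terms, not all constant, so it is not deterministic. Finally, $n^{\gamma_0}\Pi_n$ has a positive limit.\qed

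\subsection{Proof of Proposition~\ref{p1}}\label{s3}

We start with a maximal inequality.

\begin{lemma}\label{chain}
Let $U$ be compact, $L\ge2$ and $A\geq1$. Consider at most $L^A$ continuous random fields $\xi_i$ on $U$, with $\|\xi_i(x)\|_\psi\le b$ and $\|\xi_i(x)-\xi_i(x')\|_\psi\le bL^A|x-x'|$. Then $\big\|\max_i\|\xi_i\|_{U,\infty}\big\|_\psi\le C_{A,U}\,b\log L$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{chain}.} Equip the set of pairs $(i,x)$ with the semimetric $\|\xi_i(x)-\xi_{i'}(x')\|_\psi$. Its diameter is at most $2b$, and it is covered by $L^A(1+CbL^A/u)^d$ balls of radius $u$. Apply the entropy bound in van der Vaart and Wellner (1996, Corollary 2.2.5).\qed

\paragraph{Construction of the coupling.} Let $L=2^j$ be large. Set
\[
\varepsilon_0=\min\Big\{\eta,\frac{1-ad}{4(d+1)}\Big\},\quad J=2^{\lfloor\varepsilon_0j\rfloor},\quad \ell=\frac LJ,\quad h=h_L,\quad\sigma=e^{Ht_L},\quad\chi=(Lh^d)^{-1/2}.
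\]
Cut $]L,2L]$ into $J$ blocks $]p,p+\ell]$. To each block we attach the slab $\mathcal T_p=\,]t_p,t_{p+\ell}]\times\R^d$ and the number $\bar\theta_p=\sqrt{(t_{p+\ell}-t_p)/\ell}$. Cut $\R^d$ into cubes $Q$ of side $h/J$, with centres $y_Q$ and probabilities $\pi_Q=\PP[X_1\in Q]$. Define
\[
N_{p,Q}=\sum_{k=p+1}^{p+\ell}\big(\1_Q(X_k)-\pi_Q\big),\qquad
W_{p,Q}=\frac1{\bar\theta_p}\int_{\mathcal T_p}\big(\1_Q(y)-\pi_Q\big)\sqrt{f(y)}\,W(ds,dy).
\]

Divide $[0,1]$ into consecutive intervals of lengths $\pi_Q$. The family $(N_{p,Q})_Q$ has the law of the centered counts of $\ell$ uniform points in these intervals. The family $(W_{p,Q})_Q$ has the law of $\sqrt\ell$ times the increments of a Brownian bridge over them. By Koml\'os et al.\ (1975), the centered counting process and the scaled bridge can be coupled so that their uniform distance exceeds $C\log\ell+z$ with probability at most $Ce^{-cz}$.

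Using conditional distributions, we can therefore construct a sample $(X_k)_{p<k\le p+\ell}$ from $f$, as a function of $(W_{p,Q})_Q$ and of an auxiliary uniform variable, such that
\begin{equation}\label{kmt}
\big\|\sup_Q|N_{p,Q}-W_{p,Q}|\big\|_\psi\le C\log L .
\end{equation}
We do this for all blocks and all large $j$, with independent auxiliary variables. The finitely many remaining observations are drawn independently. Since the slabs are disjoint, the $X_k$ are independent.

\paragraph{Proof of \eqref{coup}.} Set $\bar\varphi_p(x,y)=\varphi_{t_p}(x,y_Q)$ for $y\in Q$. For $p<k\le p+\ell$ and $s\in[t_p,t_{p+\ell}]$, (A1) and (A2) give
\begin{equation}\label{disc}
\theta_k=\bar\theta_p\big(1+O(1/J)\big)\le\frac C{\sqrt L},\qquad
|\varphi_s|+|\bar\varphi_p|+J|\varphi_s-\bar\varphi_p|\le C\sigma h^{-d/2}\1_{\{|x-y|\le Ch\}} .
\end{equation}
For $L\le n\le2L$, let $n'$ be the last block endpoint not exceeding $n$, and write $\{\xi\}^\circ=\xi-\E\xi$. Then
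\[
\sqrt f\,(\Delta_n-\Delta_L)=B_n-B_L+A_n^{(1)}+A_n^{(2)}+A_n^{(3)}+A_n^{(4)},
\]
where
\begin{align*}
A_n^{(1)}(x)&=S_n(x)-S_{n'}(x)-\sqrt{f(x)}\,G_{t_{n'},t_n}(x),\\
A_n^{(2)}(x)&=\sum_{p<n'}\sum_{k=p+1}^{p+\ell}\big\{\theta_k\varphi_{t_k}(x,X_k)-\bar\theta_p\bar\varphi_p(x,X_k)\big\}^\circ,\\
A_n^{(3)}(x)&=\sum_{p<n'}\int_{\mathcal T_p}\Big(\big(\bar\varphi_p(x,y)-\E\bar\varphi_p(x,X_1)\big)\sqrt{f(y)}-\varphi_s(x,y)\sqrt{f(x)}\Big)W(ds,dy),\\
A_n^{(4)}(x)&=\sum_{p<n'}\bar\theta_p\sum_Q\varphi_{t_p}(x,y_Q)\,(N_{p,Q}-W_{p,Q}).
\end{align*}
By Bernstein's inequality, a sum of independent centered variables bounded by $b$, with total variance $w^2$, has $\psi$-norm at most $C(w+b)$. With \eqref{disc}, this gives
\[
\|A_n^{(1)}(x)\|_\psi\le C\sigma(J^{-1/2}+\chi),\qquad\|A_n^{(2)}(x)\|_\psi\le C\sigma J^{-1}.
\]
The variable $A_n^{(3)}(x)$ is centered Gaussian. We have $t_{2L}-t_L=a\log2$ and $|\E\bar\varphi_p(x,X_1)|\le C\sigma h^{d/2}$. Also, $|\sqrt{f(y)}-\sqrt{f(x)}|\le C|x-y|$ for $x\in U$ and $y\in\R^d$. Hence
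\[
\|A_n^{(3)}(x)\|_\psi\le C\sigma(J^{-1}+h^{d/2}+h).
\]
These three fields are Lipschitz in $x\in U$ for the $\psi$-norm, with constant at most $\sigma L^C$. By Lemma~\ref{chain}, the three bounds hold for the suprema over $n$ and $x$, up to a factor $C\log L$.

In $A_n^{(4)}(x)$ there are at most $J$ blocks, each with at most $CJ^d$ nonzero terms. By \eqref{kmt},
\[
\big\|\max_n\|A_n^{(4)}\|_{U,\infty}\big\|_\psi\le C\sigma\chi J^{d+1}\log L\le C\sigma L^{-(1-ad)/4}\log L .
\]
Since $\sigma\le CL^{aH}$, these estimates and \eqref{bias} prove \eqref{coup}.

\paragraph{The case $H=0$.} Summing \eqref{coup} shows that $\Delta_n$ converges a.s., uniformly on $U$, to a limit $R$ with $\big\|\,\|R-\Delta_L\|_{U,\infty}\big\|_\psi\le CL^{-\varepsilon}$. For fixed $L$, $\Delta_L$ is the sum of a bounded field and a continuous Gaussian field, so $\|\Delta_L\|_{U,\infty}$ has all exponential moments. Given $A$, we take $L$ large and apply the Cauchy--Schwarz inequality to get $\E\exp(A\|R\|_{U,\infty})<\infty$. Finally, $R_n=\rho_n\Delta_n+(\rho_n-1)G_{t_n}$ converges to $R$ by Lemma~\ref{known}(1).\qed

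\subsection{Proof of Proposition~\ref{p2}}\label{s4}

We first prove three lemmas. For a compact set $A$ and a continuous function $g$, let $E_t(A,g)$ be the event that $G_t(x)\ge m_t+g(x)$ for some $x\in A$. Lemma~\ref{known}(2) and stationarity imply
\begin{equation}\label{up}
\limsup_{t\to\infty}\PP[E_t(A,z)]\le C_A\,\bar q(z)\qquad\text{for all }z\in\R .
\end{equation}

\begin{lemma}\label{tail}
Let $A$ be a finite union of lattice cubes, and let $\mathcal K$ be a compact subset of $C(A)$. As $z\to\infty$,
\[
\sup_{g\in\mathcal K}\limsup_{t\to\infty}\Big|\PP[E_t(A,z+g)]-C_*\int_Aq(z+g(x))dx\Big|=o(q(z)).
\]
Moreover, $\limsup_t\PP[E_t(Q,z)\cap E_t(Q',z)]=o(q(z))$ for any two distinct lattice cubes $Q$ and $Q'$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{tail}.} Let $A_1$ and $A_2$ be disjoint compact sets. Choose $s\ge0$ with $e^{-s}$ smaller than their distance, and set $Y=\max_{A_1\cup A_2}|G_s|$. For large $t$, the event $E_t(A_i,z)$ implies $\max_{A_i}G_{s,t}\ge m_{t-s}+z-Y$. Given $\F_s$, these last two events are independent. By (P1), \eqref{up} and Fatou's lemma,
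\begin{equation}\label{pair}
\limsup_t\PP[E_t(A_1,z)\cap E_t(A_2,z)]\le C\,\E[\bar q(z-Y)^2]\le C\bar q(z)^2=o(q(z)).
\end{equation}

Fix an integer $j\ge2$. A lattice cube is covered by $j^d$ closed cubes of side $1/j$. It also contains $(j-1)^d$ disjoint closed cubes of side $1/j$, concentric with the cells of the grid of mesh $1/(j-1)$. We apply the union bound to the first family, and Bonferroni's inequality with \eqref{pair} to the second. By stationarity and the definition of $C_*$, every cube $Q$ of side $1/j$ satisfies, as $z\to\infty$,
\[
\frac{C_*-o(1)}{j^d}\,q(z)\le\liminf_t\PP[E_t(Q,z)]\le\limsup_t\PP[E_t(Q,z)]\le\frac{C_*+o(1)}{(j-1)^d}\,q(z).
\]
Now use the same two families, in the same way, in all the lattice cubes of $A$. The upper and lower limits of $\PP[E_t(A,z+g)]$ then lie between
\[
\frac{C_*-o(1)}{j^d}\sum_{Q\text{ in the second family}}q\big(z+\max_Qg\big)
\quad\text{and}\quad
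\frac{C_*+o(1)}{(j-1)^d}\sum_{Q\text{ in the first family}}q\big(z+\min_Qg\big),
\]
uniformly in $g\in\mathcal K$. Divide by $q(z)$, let $z\to\infty$, and then let $j\to\infty$. The first claim follows because $\mathcal K$ is bounded and equicontinuous. The second follows from the first by inclusion--exclusion, with $g=0$ and $A=Q$, $Q'$, $Q\cup Q'$.\qed

\medskip
Let $\mathcal D_j$ be the set of closed dyadic cubes $Q=x_Q+2^{-j}[0,1]^d$ contained in $U$. With $s=j\log2$, we attach to each pair $\alpha=(Q,\varsigma)\in\mathcal D_j\times\{+,-\}$ the variables
\[
z_\alpha=\lambda s-\varsigma G_s(x_Q),\qquad\omega_\alpha=[G_s(x_Q+e^{-s}\,\cdot)].
\]

\begin{lemma}\label{tight}
For every $A>0$, the variables $\sum_\alpha\bar q(z_\alpha)e^{A\omega_\alpha}$, $j\ge1$, form a tight sequence.
\end{lemma}

\paragraph{Proof of Lemma~\ref{tight}.} By Lemma~\ref{known}(1), the probability that $\|G_u\|_{U,\infty}\le\lambda u+\beta$ for all $u\ge0$ tends to one as $\beta\to\infty$. Let $\mathsf B_u=G_u(0)$, a standard Brownian motion, and let $\omega=[G_s(e^{-s}\cdot)]$. By stationarity and symmetry, it is enough to bound, uniformly in $s$,
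\[
\Theta=e^{ds}\,\E\big[\bar q(\lambda s-\mathsf B_s)\,e^{A\omega}\,\1\{\mathsf B_u\le\lambda u+\beta\text{ for }u\le s\}\big].
\]
The change of measure with density $e^{\lambda\mathsf B_s-ds}$ adds $\lambda\int_0^u\mathsf k(e^wx)dw$ to $G_u(x)$ for $u\le s$. This changes $\omega$ by at most a constant, since $y\mapsto\int_0^s\mathsf k(e^{w-s}y)dw$ is Lipschitz uniformly in $s$. Thus
\[
\Theta\le C\,\E\big[(1+\beta-\mathsf B_s)\,e^{A\omega}\,\1\{\max_{[0,s]}\mathsf B\le\beta\}\big].
\]
Set $s_l=(s-l)^+$ and $\omega_l=[G_{s_l,s_{l-1}}(e^{-s}\cdot)]$. Then $\omega\le\sum_{l\ge1}\omega_l$, and convexity gives $e^{A\omega}\le\sum_{l\ge1}2^{-l}e^{A2^l\omega_l}$. By independence of the increments at time $s_l$,
\[
\Theta\le C\sum_{l\ge1}2^{-l}\,\E\big[(1+\beta-\mathsf B_{s_l})\1\{\max_{[0,s_l]}\mathsf B\le\beta\}\big]\;\E\big[(1+|\mathsf B_s-\mathsf B_{s_l}|)e^{A2^l\omega_l}\big].
\]
The first expectation is at most $1+\beta$, by optional stopping. The second is at most $C\sqrt l$, by the Cauchy--Schwarz inequality and (P2), because $2^l\le2e^{l-1}$.\qed

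\begin{lemma}\label{stable}
For each $j_0$, the vector $\big(\lambda(\max_Q\varsigma G_{\tau_n}-m_{\tau_n})\big)_{Q\in\mathcal D_{j_0},\,\varsigma=\pm}$ converges stably to the vector $\big(\mathcal G_{Q,\varsigma}+\log(C_*M^\varsigma(Q))\big)_{Q,\varsigma}$. The $\mathcal G_{Q,\varsigma}$ are independent standard Gumbel variables, independent of the underlying $\sigma$-field.
\end{lemma}

\paragraph{Proof of Lemma~\ref{stable}.} Limits in $t$ are taken along $(\tau_n)$. Fix real numbers $u(Q,\varsigma)$, $Q\in\mathcal D_{j_0}$. Let $\Omega_t$ be the event that $\max_Q\varsigma G_t<m_t+u(Q,\varsigma)$ for all $Q\in\mathcal D_{j_0}$ and both signs. Set
\[
\Xi_s=C_*\sum_{Q,\varsigma}e^{-\lambda u(Q,\varsigma)}M_s^\varsigma(Q),
\]
and let $\Xi$ be its a.s.\ limit. We have to show that $\E[Y\1_{\Omega_t}]\to\E[Ye^{-\Xi}]$ for every bounded $Y$. By conditioning on $W$ and approximating in $L^1$, we may assume that $Y$ is $\F_{s_0}$-measurable for some $s_0$. It then suffices to prove that
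\begin{equation}\label{goal}
\limsup_{t\to\infty}\big|\PP[\Omega_t\mid\F_s]-e^{-\Xi_s}\big|\to0\quad\text{in probability, as }s=j\log2\to\infty .
\end{equation}

Let $j\ge j_0$. Each $\alpha=(Q,\varsigma)$ with $Q\in\mathcal D_j$ inherits a level $u_\alpha$ from the cube of $\mathcal D_{j_0}$ containing $Q$. Set $E_\alpha=\{\max_Q\varsigma G_t\ge m_t+u_\alpha\}$ and $p_\alpha=\PP[E_\alpha\mid\F_s]$. Then $\Omega_t$ is the event that no $E_\alpha$ occurs. Write $\alpha'\sim\alpha$ if the two cubes intersect. By (P1), given $\F_s$, the event $E_\alpha$ is independent of the family $(E_{\alpha'})_{\alpha'\not\sim\alpha}$. Theorem 1 of Arratia et al.\ (1989) therefore gives
\begin{equation}\label{agg}
\Big|\PP[\Omega_t\mid\F_s]-e^{-\sum_\alpha p_\alpha}\Big|\le\sum_\alpha\sum_{\alpha'\sim\alpha}e_{\alpha\alpha'},\qquad
e_{\alpha\alpha'}=p_\alpha p_{\alpha'}+\1_{\{\alpha'\ne\alpha\}}\PP[E_\alpha\cap E_{\alpha'}\mid\F_s].
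\end{equation}

Set $g_\alpha(y)=\varsigma G_s(x_Q)-\varsigma G_s(x_Q+e^{-s}y)$, so that $|g_\alpha|\le2\omega_\alpha$ on $[-2,2]^d$. We have $m_t-m_{t-s}\to\lambda s$. Hence the rescaling (P1) turns $E_\alpha$ into $E_{t-s}([0,1]^d,z_\alpha+u_\alpha+g_\alpha+o(1))$. The term $o(1)$ is deterministic and, by monotonicity in the level, does not affect the estimates below. We also have $M_s^\varsigma(Q)=\int_{[0,1]^d}q(z_\alpha+g_\alpha(y))dy$. Put
\[
w_\alpha=\bar q(z_\alpha)e^{2(\lambda+1)\omega_\alpha},\qquad d_\alpha=\big|p_\alpha-C_*e^{-\lambda u_\alpha}M_s^\varsigma(Q)\big|.
\]
Fix $b>0$. Below, $\epsilon_b$ is a deterministic function tending to $0$ at $+\infty$, and all the bounds concern upper limits as $t\to\infty$.
\begin{itemize}
\item If $\omega_\alpha>b$, then \eqref{up} gives $d_\alpha\le Cw_\alpha$ and $e_{\alpha\alpha'}\le2p_\alpha\le Cw_\alpha$.
\item If $\omega_\alpha\le b$, then $u_\alpha+g_\alpha$ lies in a fixed compact set. Lemma~\ref{tail} gives $d_\alpha\le\epsilon_b(z_\alpha)w_\alpha$.
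\item If $\omega_\alpha\le b$ and $\alpha'\sim\alpha$ has the same sign as $\alpha$, then both rescaled events require an exceedance of the level $z_\alpha-C_b$. By \eqref{up} and the second claim of Lemma~\ref{tail}, $e_{\alpha\alpha'}\le\epsilon_b(z_\alpha)w_\alpha$.
\item If $\omega_\alpha\le b$ and $\alpha'\sim\alpha$ has the opposite sign, then one of the functions $\pm G_s$ is at most $2b$ on both cubes. By \eqref{up}, $e_{\alpha\alpha'}\le2\min(p_\alpha,p_{\alpha'})\le C_b\,\bar q(\lambda s)=C_b(1+\lambda s)e^{-2ds}$.
\end{itemize}
There are at most $Ce^{ds}$ indices $\alpha$, each with at most $2\cdot3^d$ neighbours. By \eqref{agg}, the left-hand side of \eqref{goal} is thus at most
\[
Ce^{-b}\sum_\alpha w_\alpha e^{\omega_\alpha}+C\max_\alpha\epsilon_b(z_\alpha)\sum_\alpha w_\alpha+C_b(1+\lambda s)e^{-ds}.
\]
Both sums are tight by Lemma~\ref{tight}, and $\min_\alpha z_\alpha\to\infty$ by Lemma~\ref{known}(1). Letting $s\to\infty$ and then $b\to\infty$ proves \eqref{goal}.\qed

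\paragraph{End of the proof of Proposition~\ref{p2}.} We use a standard fact. If the $\mathcal G_i$ are finitely many independent standard Gumbel variables and $c_i>0$, then $\max_i(\mathcal G_i+\log c_i)$ has the law of $\mathcal G+\log\sum_ic_i$. The maximizing index is a.s.\ unique, is independent of the maximum, and has a law proportional to $(c_i)$.

Let $j\le j'$. On each $Q'\in\mathcal D_{j'}$, replace $R_n^\varsigma$ by the constant $R^\varsigma(x_{Q'})$. This changes the maxima of $F_n$ by at most $o_\PP(1)$ plus the moduli of continuity of the $R^\varsigma$ at scale $2^{-j'}$. The convergence in Lemma~\ref{stable} is stable, so it holds jointly with these constants. The modified maxima over the cubes $Q\in\mathcal D_j$, centered and multiplied by $\lambda$, therefore converge stably to
\[
\mathcal G_Q+\log\Big(C_*\sum_{Q'\subset Q}\sum_{\varsigma\in\mathcal S}e^{\lambda R^\varsigma(x_{Q'})}M^\varsigma(Q')\Big),
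\]
with independent $\mathcal G_Q$. Letting $j'\to\infty$, we see that $(\lambda(\max_QF_n-m_{\tau_n}))_{Q\in\mathcal D_j}$ converges stably to $(\mathcal G_Q+\log(C_*\mu(Q)))_{Q\in\mathcal D_j}$. The standard fact gives the joint stable limit of the overall maximum and of the cube containing $\hat x_n$. It remains to let $j\to\infty$.\qed

\subsection{Proof of Proposition~\ref{p3}}\label{s5}

We have $\kappa_n(f_n-f)=\rho_n(S_n+B_n)$, and $\sup_n\|B_n\|_\infty<\infty$ by \eqref{bias}. So it suffices to treat $S_n$. Its $k$th term is bounded by $C(kh_k^d)^{-1/2}$, and $S_n$ is Lipschitz with constant at most $Cn^2$.

Suppose that $f(x)\le\delta$. For $k$ larger than some $k_0(\delta)$, the $k$th term of $S_n(x)$ is bounded by $\sqrt\delta$ and has variance at most $2\delta\theta_k^2$. The first $k_0$ terms have a bounded sum. If $\delta$ is small enough, Bernstein's inequality gives, for large $n$ and uniformly in such $x$,
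\begin{equation}\label{bern}
\PP\big[|S_n(x)|>\varepsilon t_n/3\big]\le2\exp\Big(-\frac{c\,\varepsilon^2t_n}{\delta+\varepsilon\sqrt\delta}\Big)\le n^{-2d-4}.
\end{equation}

For a lattice cube $Q$, let $Q^+$ be its $h_1$-neighbourhood and set $p_Q=\PP[X_1\in Q^+]$. Then $\sum_Qp_Q\le C$, so at most $Cn^3$ cubes satisfy $p_Q\ge n^{-3}$. The part of $\{f\le\delta\}$ lying in these cubes contains an $n^{-2}$-net with at most $Cn^{2d+3}$ points. By \eqref{bern}, $|S_n|\le\varepsilon t_n/3+C$ on this part, with probability at least $1-C/n$.

Consider now the cubes with $p_Q<n^{-3}$. The probability that one of their neighbourhoods $Q^+$ contains two of the points $X_1,\ldots,X_n$ is at most $n^2\sum p_Q^2\le C/n$. Outside this event, at most one observation contributes to $S_n(x)$ for $x\in Q$, and the centering is at most $Cnp_Q$ in absolute value. Hence $|S_n|\le C$ on all these cubes, which completes the proof.\qed

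\section*{References}
\small
\begin{description}\setlength{\itemsep}{0pt}
\item Acosta, J. (2014). Tightness of the recentered maximum of log-correlated Gaussian fields. \emph{Electron. J. Probab.} 19. arXiv:1311.2000.
\item A\"\i d\'ekon, E. (2013). Convergence in law of the minimum of a branching random walk. \emph{Ann. Probab.} 41, 1362--1426.
\item Arratia, R., Goldstein, L., Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} 17, 9--25.
\item Bauerschmidt, R., Hofstetter, M. (2022). Maximum and coupling of the sine-Gordon field. \emph{Ann. Probab.} 50, 455--508.
\item Bickel, P. J., Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. \emph{Ann. Statist.} 1, 1071--1095.
\item Biskup, M., Louidor, O. (2016). Extreme local extrema of two-dimensional discrete Gaussian free field. \emph{Comm. Math. Phys.} 345, 271--304.
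\item Duplantier, B., Rhodes, R., Sheffield, S., Vargas, V. (2014). Critical Gaussian multiplicative chaos: convergence of the derivative martingale. \emph{Ann. Probab.} 42, 1769--1808.
\item Formica, M. R., Ostrovsky, E., Sirota, L. (2024). Confidence regions for the multidimensional density in the uniform norm based on the recursive Wolverton--Wagner estimation. arXiv:2409.01451.
\item Gin\'e, E., Koltchinskii, V., Sakhanenko, L. (2004). Kernel density estimators: convergence in distribution for weighted sup-norms. \emph{Probab. Theory Related Fields} 130, 167--198.
\item Koml\'os, J., Major, P., Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32, 111--131.
\item Li, J., Muirhead, S. (2026). The maximum of a strongly correlated Gaussian process. arXiv:2605.20700.
\item Madaule, T. (2015). Maximum of a log-correlated Gaussian field. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 51, 1369--1431. (Numbering as in arXiv:1307.1365.)
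\item Major, P., R\'ev\'esz, P. (1973). A limit theorem for the Robbins--Monro approximation. \emph{Z. Wahrsch. Verw. Gebiete} 27, 79--86.
\item Mittal, Y., Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3, 1--18.
\item Mokkadem, A., Pelletier, M., Slaoui, Y. (2009). The stochastic approximation method for the estimation of a multivariate probability density. \emph{J. Statist. Plann. Inference} 139, 2459--2478.
\item Mokkadem, A., Pelletier, M., Thiam, B. (2006). Large and moderate deviations principles for recursive kernel estimators of a multivariate density and its partial derivatives. arXiv:math/0601429.
\item Piterbarg, V. I. (1996). \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. Amer. Math. Soc.
\item Rosenblatt, M. (1976). On the maximal deviation of $k$-dimensional density estimates. \emph{Ann. Probab.} 4, 1009--1015.
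\item Slaoui, Y. (2013). Large and moderate deviation principles for recursive kernel density estimators defined by stochastic approximation method. arXiv:1301.6392.
\item Stasi\'nski, R., Berestycki, J., Mallein, B. (2021). Derivative martingale of the branching Brownian motion in dimension $d\ge1$. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 57, 1786--1810.
\item van der Vaart, A. W., Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{description}

\end{document}
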